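# Redaction in Confidence: Private Learning with Arbitrary Adversarial Test Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser, Kalai, Kalai and Montasser showed that a learner which sees the whole test set and may abstain can learn any class of VC dimension $d$ against arbitrary test examples, at rate $\tilde O(\sqrt{d/n})$. Their learner compares test examples with one another, so one person's answer can expose another person's data. We show that this exposure is avoidable. For every VC class, we give an algorithm that is jointly differentially private for every training and test example, withstands an unbounded white-box adversary, and has error plus false rejection rate $\tilde O(\sqrt{d/n}/\alpha)$ at privacy level $\alpha$. For constant $\alpha$ this matches the optimal non-private rate up to logarithmic factors. The number of test examples enters only logarithmically. The result includes classes, such as thresholds, for which no classifier can be released privately. A second algorithm runs in polynomial time given an Empirical Risk Minimizer (ERM). It attains the same rate when only the test set is private, and needs a number of examples nearly linear in $d$ when everything is private.

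## 1 Introduction

Suppose a platform screens its users' messages for abuse, and some senders craft messages to defeat the screen. Goldwasser, Kalai, Kalai and Montasser (2020), henceforth GKKM, proved that the platform can succeed without any restriction on the crafted messages. It must examine the test examples as a batch and be allowed to *reject* some of them. They call this *redaction*. Their algorithm, Rejectron, makes few errors and rejects few unmodified examples, for every class $C$ of finite VC dimension.

One of their motivating applications has test messages that are too private to be labeled. Redaction, however, creates a privacy problem of its own. Let $C$ consist of the singletons and the zero function, and suppose the training labels and the trained classifier are all zero. Rejectron then rejects a point exactly when it is absent from the training set and occurs more than $\epsilon n$ times in the test set. An attacker who submits $\lfloor\epsilon n\rfloor$ copies of a new message learns whether anyone else sent it. With one more copy, the attacker learns whether a message is in the training set.

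For singletons, noisy counts repair the leak. For general classes there are three obstacles.

- The learner cannot privately train a selective classifier and then apply it. That would give a private PAC learner, and none exists even for thresholds on an infinite domain (Alon et al., 2019).
- It cannot answer each test example in isolation. Adversarial examples may be suspicious only as a group.
- Redaction reuses all the data over about $1/\epsilon$ iterations. Paying for each iteration by composition would spoil the rate.

We show that private redaction is nevertheless possible for every VC class, at the non-private rate up to logarithms when the privacy level is constant.

**A note of caution.** The learner is trusted with the raw data. Our guarantees limit what users learn about each other. A user's own answer necessarily depends on her example and must be delivered confidentially.

### 1.1 Private redaction model and guarantees

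There are $n$ training users, each with a labeled example, and $m$ test users, each with an unlabeled one. Test user $i$ receives a *verdict* $v_i\in\{0,1,\bot\}$, where $\bot$ is a rejection. We use joint differential privacy (Kearns et al., 2014), which protects each user even if all the others collude.

**Definition 1.1 (Private redaction).** Two random variables are $(\alpha,\beta)$-*close* if the probability of any event under either is at most $e^\alpha$ times its probability under the other, plus $\beta$. A learner is $(\alpha,\beta)$-*test-private* if, for every $i$ and every two inputs differing only in test example $i$, the two vectors $(v_k)_{k\ne i}$ are $(\alpha,\beta)$-close. It is $(\alpha,\beta)$-*private* if, in addition, the full verdict vectors are $(\alpha,\beta)$-close for every two inputs differing in one labeled training example.

The *loss* is the fraction of test users who either receive a wrong label or are rejected although their example was unmodified.

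Our main result, Theorem 5.1, is that the algorithm DrawRedact is private and, for all $m\ge n$, has expected loss

$$O\!\left(\frac{\log(1/\beta)}{\alpha}\sqrt{\frac{d\log (2m)}{n}}\right).$$

The algorithm repeatedly shows random plausible labels to random groups of users. A user who has seen both labels leaves the process. The main observation is that a user can influence the others in a round only to the extent that she risks seeing a new label. Her total influence is therefore bounded independently of the number of rounds.

We also obtain the following.

**Label noise.** If an $\eta$ fraction of the training labels is corrupted, the loss grows by $O(\sqrt\eta)$, as in the agnostic bounds of GKKM.

**Lower bounds.** Loss $\Omega(\sqrt{d/(\alpha n)})$ is unavoidable. For finite classes we match this bound up to logarithms, with $\log|C|$ in place of $d$.

**Efficiency.** DrawRedact takes time $(n+m)^{O(d)}$. Our second algorithm, ProjRedact, takes polynomial time given ERM. It averages Euclidean projections of sparse random vectors onto a polytope of safe predictions. By Bessel's inequality, one test user has little effect on the other coordinates of this average, however many constraints the polytope has.

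**Organization.** Section 2 discusses earlier work. Sections 3 and 4 fix notation and the model, and Section 5 gives the algorithms and theorems. The remaining proofs are in the appendices.

## 2 Related work

**Learning with arbitrary test examples.** Kalai and Kanade (2021a) relate the model of GKKM to reliable learning. Kalai and Kanade (2021b) compute fractional abstentions by convex optimization with an ERM oracle, an idea that ProjRedact shares. Later work gives efficient algorithms under further assumptions (Goel et al., 2024; Klivans et al., 2026) and studies sequential variants (Goel et al., 2023; Montasser, 2026). We know of no earlier privacy guarantee for redaction.

**Private prediction.** Releasing predictions instead of a classifier was studied by Dwork and Feldman (2018) and Bassily et al. (2018). Yan (2026) protects the training set with a sample size polynomial in $d$ and $\log m$. The closest work is that of Naor et al. (2023), who also protect the queries. They use a sample size quadratic in $d$ and assume queries from the training distribution. Stemmer (2024) tolerates adversarial queries while maintaining accuracy on legitimate ones. These algorithms work online, which ours do not, but they do not control errors on the adversarial queries themselves.

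**Public data.** Bassily et al. (2020) learn halfspaces when public and private examples come from different populations. Block et al. (2024) give oracle-efficient private learners that use public unlabeled data from a related distribution. Our main theorem uses no public data.

**Techniques.** Each round of DrawRedact runs the exponential mechanism (McSherry and Talwar, 2007) over the labelings of a sample. Beimel et al. (2015) analyzed such a step using the fact that a labeling extends to a new point in at most two ways. Charging users only until they are removed goes back to the private set cover algorithm of Gupta et al. (2010); see also Kaplan et al. (2021) and Cohen and Lyu (2023). We combine these ideas with a moment analysis of subsampling in the style of Abadi et al. (2016).

The scores in ProjRedact are biased Banzhaf values. The noise robustness of Banzhaf values was studied by Wang and Jia (2023). General jointly private convex programming (Hsu et al., 2016) has error polynomial in the number of coupling constraints, which here can be exponential in $d$.

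## 3 Preliminaries and notation

Fix a countable domain $X$ and a class $C\subseteq\{0,1\}^X$ of VC dimension $d\ge1$. Throughout, $\alpha\in(0,1)$, $\beta\in(0,1/2)$, $\log$ is base 2, $\|\cdot\|$ is the Euclidean norm, and

$$M=2(n+m),\qquad K=1+\frac2\alpha\ln\frac{12}\beta .$$

By Sauer's lemma, $C$ labels any sequence of fewer than $M$ points in at most $M^d$ ways. The notation $\tilde O$ hides polynomial factors in $\log M$ and $\log(1/\beta)$. Running times assume unit-cost real arithmetic, sampling, ERM calls and classifier evaluations.

We use the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1). If $\|r-r'\|\le\Delta$ and $s>\sqrt{2\ln(1.25/\beta)}\,\Delta/\alpha$, then $\mathcal N(r,s^2I)$ and $\mathcal N(r',s^2I)$ are $(\alpha,\beta)$-close.

## 4 Learning with private redaction

We follow the transductive setting of GKKM. A distribution $P$ and a target $f\in C$ are fixed. Training points $\mathbf x\sim P^n$ and true test points $\mathbf z\sim P^m$ are drawn independently.

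An adversary who knows $P,f,\mathbf x,\mathbf z$ and the learner's code then chooses any test set $\tilde{\mathbf x}\in X^m$. It also chooses training labels $\mathbf y$ that differ from $f(\mathbf x)$ in at most $\eta n$ places, where $\eta$ is known. The realizable case is $\eta=0$. Finally, the learner runs on $(\mathbf x,\mathbf y,\tilde{\mathbf x})$ with fresh randomness.

Let $H=\{i:\tilde x_i=z_i\}$ be the set of *honest* test users, which the learner does not know. Define

$$\operatorname{loss}=\frac1m\bigl|\{i\in[m]:v_i=1-f(\tilde x_i)\}\bigr|+\frac1m\bigl|\{i\in H:v_i=\bot\}\bigr| .$$

The second term is the false rejection rate of GKKM. Expectations are over the samples and all coins. Our accuracy bounds hold for every $P$, $f$ and adversary. Our privacy bounds hold for all inputs, whether or not they arise in this way.

## 5 Algorithms and guarantees

Our first algorithm treats training and test users almost symmetrically.

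> **DrawRedact** (sampling rate $p$, reward $\lambda\in(0,1]$, number of rounds $R$)
>
> Each user $k$ holds a set of labels $Z_k$. A training user starts with her own label, and a test user starts with none. A user is *active* while $Z_k\ne\{0,1\}$.
>
> For $t=1,\dots,R$:
>
> 1. Each user draws an independent coin $\xi_{k,t}\sim\mathrm{Bernoulli}(p)$. Let $I_t$ be the set of active users whose coin is 1.
> 2. Among the distinct labelings $\sigma\in\{0,1\}^{I_t}$ that $C$ realizes on these users' points, draw $\sigma_t$ with probability proportional to $2^{s_t(\sigma)}$, where
> $$s_t(\sigma)=\lambda\,\bigl|\{\text{test }k\in I_t:\sigma(k)\notin Z_k\}\bigr|-\bigl|\{\text{training }k\in I_t:\sigma(k)\notin Z_k\}\bigr| .$$
> 3. Add $\sigma_t(k)$ to $Z_k$ for each $k\in I_t$.
>
> Test user $i$ receives $y$ if $Z_i=\{y\}$, and $\bot$ otherwise.

The labelings in Step 2 can be listed with $M^{O(d)}$ ERM calls, by extending them one point at a time.

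**Theorem 5.1 (Private redaction).** *Let $m\ge n$ and $p=(48K)^{-2}$, and suppose*

$$\epsilon:=\sqrt{\eta+\frac{d\log M}{pn}}\le1 .$$

*With $\lambda=\epsilon n/m$ and $R=\lceil 1/(p\epsilon)\rceil$, DrawRedact is $(\alpha,\beta)$-private and $\mathbb E[\operatorname{loss}]\le75\epsilon$.*

*Proof sketch.* For privacy, fix a user and a round. Let $h$ be the probability that the labeling drawn without her could be extended by a label she does not hold. Her presence multiplies the others' probabilities by a ratio of variance $O(p^2h)$, while she gains a label with probability $\Omega(ph)$. She can gain at most two labels, so the total variance is $O(p)$.

For accuracy, the labeling by $f$ scores well as long as many test users lack their correct label. Test users can gain only $2m$ labels in total, so this cannot continue for long. The same calculation shows that few training users gain a second label. Uniform convergence transfers this to honest test users. Appendix A gives the full proof. ∎

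The dependence on $d$ and $n$ cannot be improved beyond logarithms, and some dependence on $\alpha$ is necessary.

**Theorem 5.2 (Lower bound).** *Let $\beta\le\alpha$, $n\ge d/\alpha$ and $m\ge1$. There is a class of VC dimension $d$, with $\log|C|=O(d\log 2n)$, on which every $(\alpha,\beta)$-private learner has*

$$\mathbb E[\operatorname{loss}]\ge\frac1{80}\sqrt{\frac d{\alpha n}}$$

*for some realizable instance. With $\alpha$ replaced by 1, the statement holds for all learners, private or not.*

For finite classes this is the right dependence on $\alpha$. Consider the variant of DrawRedact that takes $p=1$ and, in Step 2, draws a concept $c_t\in C$ with probability proportional to $2^{\gamma s_t(c)}$.

**Theorem 5.3 (Finite classes).** *Let $m\ge n$ and $\gamma=1/(32K)$, and suppose $\epsilon:=\sqrt{\eta+\log(|C|M)/(\gamma n)}\le1$. With $\lambda=\epsilon n/m$ and $R=\lceil1/\epsilon\rceil$, this variant is $(\alpha,\beta)$-private and $\mathbb E[\operatorname{loss}]\le75\epsilon$.*

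**An efficient algorithm.** Give each test user $i$ two *tickets*, $(i,0)$ and $(i,1)$, one for each label. Let $W_c=\{(i,y):c(\tilde x_i)\ne y\}$ be the tickets that are wrong if the target is $c$. For $J\subseteq[n]$, let $E_J(c)=|\{j\in J:c(x_j)\ne y_j\}|$. Set

$$D=8d\log M,\qquad \rho=\frac{10^{-5}\alpha^2}{\log M\,\log(1/\beta)} .$$

> **ProjRedact** (subsample size $N\le\min\{\rho m,n\}$)
>
> If $N<D$, reject everything. Otherwise let $p=N/m$, $q=N/n$ and $\theta=\sqrt{N/D}$.
>
> 1. Consider the following experiment. Put each training index in $J$ independently with probability $q$. Give each ticket $t$ the weight $w_t=B_tG_t$, where $B_t\sim\mathrm{Bernoulli}(p)$ and $G_t\sim\mathrm{Exp}(1)$ are all independent. Let $a$ be the Euclidean projection of $w$ onto
> $$\mathcal K_J=\Bigl\{b\in\mathbb R_{\ge0}^{2m}:\ \sum_{t\in W_c}b_t\le\theta\,(D+E_J(c))\ \text{ for all }c\in C\Bigr\}.$$
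> Define $r=\mathbb E[a]/p$.
> 2. Compute $\hat r$ such that $\|\hat r-r\|\le\sqrt\rho$, except with probability $\min\{\beta/8,1/M\}$.
> 3. Add independent Gaussian noise of standard deviation $1/(16\sqrt{\log M})$ to each coordinate of $\hat r$.
> 4. Each test user receives the label of her higher-scoring ticket if its score is at least $1/2$, and $\bot$ otherwise.

**Lemma 5.4 (Computational efficiency).** *Given ERM, ProjRedact can be implemented in expected time polynomial in $n$, $m$, $1/\alpha$ and $\log(1/\beta)$.*

*Proof.* We have $0\le a\le w$ by Lemma B.1. By Bernstein's inequality, Step 2 therefore needs only polynomially many repetitions of the experiment, each with $a$ computed to inverse polynomial accuracy.

For $0\le b\le w$, let $V(b)\ge0$ be the largest violation of a constraint of $\mathcal K_J$, and put

$$F(b)=\tfrac12\|b-w\|^2+\frac{\|w\|^2}{\theta D}V(b).$$

The point $b'=b/(1+V(b)/(\theta D))$ lies in $\mathcal K_J$, and

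$$\tfrac12\|b'-w\|^2\le\tfrac12\|b-w\|^2+\langle w,b-b'\rangle\le F(b).$$

Hence $a$ minimizes the 1-strongly convex function $F$ on the box $0\le b\le w$.

Finding the most violated constraint is a weighted ERM problem: give $(\tilde x_i,1-y)$ weight $b_{(i,y)}$, and give $(x_j,y_j)$ weight $\theta$ for $j\in J$. After rounding weights and repeating examples, one ERM call solves it to any inverse polynomial additive error $\zeta$. This yields a $\zeta$-subgradient of $F$. Projected subgradient descent then minimizes $F$ to inverse polynomial error, and strong convexity converts this into a bound on the distance to $a$. ∎

**Theorem 5.5 (Efficient private redaction).** *ProjRedact is $(\alpha,\beta)$-test-private. It is $(\alpha,\beta)$-private if also $N\le n\sqrt{\rho D/m}$. In the realizable case, $\mathbb E[\operatorname{loss}]=O(\sqrt{D/N})$.*

The proof is in Appendix B. Taking $N$ as large as allowed gives the following.

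- With test privacy and $m=n$, the loss is $\tilde O(\sqrt{d/n}/\alpha)$.
- With test privacy and $m\ge n/\rho$, the loss is $O(\sqrt{d\log M/n})$. A larger test set thus pays for its own privacy.
- With privacy for everyone, loss $\epsilon$ is achieved with $m=\tilde\Theta(d/(\alpha^2\epsilon^2))$ and $n=\tilde\Theta(d/(\alpha^2\epsilon^3))$.

## 6 Conclusions

Finite VC dimension suffices for learning against arbitrary test examples even when every example is private. At a constant privacy level, the worst-case rate remains $\tilde\Theta(\sqrt{d/n})$. Redaction needs each verdict to depend on the rest of the data, but it does not need the verdicts to depend much on any one other person.

Two gaps remain. For general VC classes, the dependence of the loss on $\alpha$ lies between $\alpha^{-1/2}$ and $\alpha^{-1}$, and we have not determined it. Also, when the training set is private, our ERM-efficient algorithm uses a factor $1/\epsilon$ more training examples than DrawRedact.

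## Broader Impact

Joint privacy limits the use of a screening service to probe other people's data. It does not prevent rejections from falling unevenly across groups. Our constants are unoptimized, and we have not evaluated the algorithms empirically.

## A DrawRedact analysis

### A.1 Privacy guarantees

We first isolate the charging argument. Consider two processes that generate pairs $(\tau_t,Z_t)$ for $t=1,\dots,R$, with values in countable sets, from the same $Z_0$. Given the past, the *reference* process draws $\tau_t$ from a distribution $\nu$, and the *real* process draws it from the distribution $\ell(\tau)\nu(\tau)$. Both $\nu$ and $\ell$ may depend on the past. The two processes then draw $Z_t$ from the same conditional distribution given the past and $\tau_t$.

**Lemma A.1.** *Suppose that $Z_t\ne Z_{t-1}$ at most twice in any run, and that for every past,*

$$|\ell-1|\le\frac1{16K},\qquad \mathbb E_\nu(\ell-1)^2\le\frac{1}{4K^2}\Pr_{\rm ref}[Z_t\ne Z_{t-1}\mid\text{past}].$$

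*Then the two processes are $(\alpha/2,\beta/3)$-close.*

*Proof.* Let $k\in\{K,-K\}$, and note that $K\ge2$. If $|u-1|\le1/(16K)$, then $|\ln u|\le1/(8K)$, so $u^{k-2}\le e^{1/4}\le4/3$ and $u^k\ge1/2$. Also $k(k-1)/2\le3K^2/4$. Taylor's theorem gives

$$\ell^k\le1+k(\ell-1)+K^2(\ell-1)^2 .$$

Let $\chi_t$ indicate the event $Z_t\ne Z_{t-1}$. Since $\mathbb E_\nu\ell=1$, conditionally on the past,

$$\mathbb E_{\rm ref}[\ell^k2^{-\chi_t}]=\mathbb E_{\rm ref}[\ell^k]-\tfrac12\mathbb E_{\rm ref}[\ell^k\chi_t]\le1+K^2\,\mathbb E_\nu(\ell-1)^2-\tfrac14\mathbb E_{\rm ref}[\chi_t]\le1 .$$

The likelihood ratio of the real process to the reference process is $\Lambda=\prod_t\ell_t(\tau_t)$. Iterating the last display and using $\sum_t\chi_t\le2$ gives $\mathbb E_{\rm ref}[\Lambda^{\pm K}]\le4$. Therefore

$$\Pr_{\rm real}[\Lambda>e^{\alpha/2}]\le4e^{-(K-1)\alpha/2}=\beta/3,\qquad \Pr_{\rm ref}[\Lambda<e^{-\alpha/2}]\le4e^{-K\alpha/2}\le\beta/3 .$$

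These two inequalities give the two directions of closeness. ∎

**Proof of privacy in Theorem 5.1.** Fix any user $j$, training or test. Let $\tau_t$ consist of the set $I_t\setminus\{j\}$ and the restriction of $\sigma_t$ to it. The state in Lemma A.1 is the label set of $j$.

Let $\nu$ be the distribution of $\tau_t$ when the round is run without $j$. It depends only on $\tau_1,\dots,\tau_{t-1}$ and the other users' data. The real process is the algorithm itself. The reference process draws $\tau_t\sim\nu$ and updates the label set of $j$ using its real conditional distribution given $\tau_t$.

If $j$ is inactive, then $\ell=1$. Suppose she is active, with label set $Z$. Put $\phi(b)=1$ for $b\in Z$. For $b\notin Z$, put $\phi(b)=1/2$ if she is a training user and $\phi(b)=2^\lambda$ if she is a test user.

Call $b$ *compatible* with $\tau$ if some concept realizes the labeling in $\tau$ and gives her point the label $b$. At least one label is always compatible. Define

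$$g(\tau)=\sum_{b\text{ compatible with }\tau}\phi(b),\qquad \bar g=\mathbb E_\nu\bigl[g\mid I_t\setminus\{j\}\bigr].$$

Both lie in $[1/2,4]$. When $j$ participates, the probability that the others see $\tau$ and she sees a compatible $b$ is $\nu(\tau)\phi(b)/\bar g$. Hence

$$\ell=1-p+p\,g/\bar g,\qquad |\ell-1|\le7p\le\frac1{16K}.$$

Let $\mathcal B$ be the event that some $b\notin Z$ is compatible, and let $h=\nu(\mathcal B)$. Outside $\mathcal B$ we have $g=1$, because $|Z|\le1$. A conditional mean minimizes squared error, so

$$\mathbb E_\nu(\ell-1)^2\le4p^2\,\mathbb E_\nu(g-\bar g)^2\le4p^2\,\mathbb E_\nu(g-1)^2\le36p^2h .$$

Given $\tau\in\mathcal B$, the set $Z$ grows with probability at least $p\cdot\frac12/(\bar g\ell)\ge p/16$. So it grows with probability at least $ph/16$ in the reference process. Since $36\cdot16\,p=1/(4K^2)$, Lemma A.1 applies.

The reference distribution of $(\tau_1,\dots,\tau_R)$ does not depend on the record of $j$. For two inputs differing in that record, the two real distributions of this sequence are therefore $(\alpha,(1+e^{\alpha/2})\beta/3)$-close, and hence $(\alpha,\beta)$-close. The sequence determines all other users' verdicts. ∎

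### A.2 Accuracy guarantees

**Proof of the loss bound in Theorem 5.1.** Write $L=d\log M$, so that $L+p\eta n=pn\epsilon^2$. At the end of the algorithm, let

- $U$ count the test users $i$ with $f(\tilde x_i)\notin Z_i$;
- $V$ count the honest test users with $1-f(\tilde x_i)\in Z_i$;
- $W$ count the training users who hold both labels.

Every user who contributes to the loss is counted by $U$ or $V$. Thus $\operatorname{loss}\le(U+V)/m$.

*Bounding $U$ and $W$.* If $\sigma$ is drawn from a finite set $\Sigma$ with probability proportional to $2^{s(\sigma)}$, then its expected score plus its entropy equals $\log\sum_\sigma2^{s(\sigma)}$. In particular,

$$\mathbb E[s(\sigma)]\ge\max_\sigma s(\sigma)-\log|\Sigma| .$$

We compare with the labeling by $f$. Let $U_t\ge U$ count the test users who lack their correct label before round $t$. They are all active, and each participates with probability $p$. Only mislabeled training users contribute a penalty to the score of $f$. Hence

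$$\mathbb E[s_t(\sigma_t)]\ge\lambda p\,\mathbb E[U_t]-p\eta n-L\ge\lambda p\,\mathbb E[U]-pn\epsilon^2 .$$

Test users gain at most $2m$ labels in total, so $\sum_ts_t(\sigma_t)\le2\lambda m-W$. Summing over rounds and using $R\le2/(p\epsilon)$,

$$\lambda pR\,\mathbb E[U]+\mathbb E[W]\le2\lambda m+Rpn\epsilon^2\le4\epsilon n .$$

Since $\lambda pR\ge n/m$, this gives

$$\frac{\mathbb E[U]}m+\frac{\mathbb E[W]}n\le4\epsilon. \tag{1}$$

*Bounding $V$.* Attach to each $x_j$ and each $z_i$ the vector $\xi\in\{0,1\}^R$ of the corresponding user's coins. These $n+m$ extended examples are iid. For $\mathbf c\in C^R$, define

$$g_{\mathbf c}(x,\xi)=\mathbf 1\bigl[\text{there is a } t\text{ with }\xi_t=1\text{ and }c_t(x)\ne f(x)\bigr].$$

These functions label any $2n$ extended examples in at most $M^{dR}$ ways.

Choose $c_t$ realizing $\sigma_t$ for each $t$. Every user counted by $V$ has $g_{\mathbf c}=1$. A correctly labeled training user with $g_{\mathbf c}=1$ is counted by $W$: in the round in question, she either already holds both labels or receives the wrong one. So at most $W+\eta n$ training users have $g_{\mathbf c}=1$.

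Lemma C.1 holds for all $\mathbf c$ simultaneously, so it applies however the adversary acts. With probability at least $1-1/M$,

$$V\le\frac{2m}n\Bigl(2W+2\eta n+\tfrac92(dR+2)\ln M\Bigr)\le\frac{2m}n\bigl(2W+2\eta n+27\epsilon n\bigr).$$

Here we used $(dR+2)\ln M\le3RL$ and $RL\le2\epsilon n$. Since $V\le m$ always, $\eta\le\epsilon$ and $1/M\le\epsilon$, we obtain

$$\frac{\mathbb E[V]}m\le\frac{4\,\mathbb E[W]}n+59\epsilon .$$

Together with (1), this gives $\mathbb E[\operatorname{loss}]\le75\epsilon$. ∎

**Proof of Theorem 5.3.** For privacy, take $\tau_t=c_t$ in Lemma A.1. For an active user, $\ell=g/\mathbb E_\nu g$. Here $g=1$ if $c_t$ gives her a label she holds. Otherwise $g=2^{-\gamma}$ for a training user and $g=2^{\gamma\lambda}$ for a test user.

Let $h$ be the reference probability that she gains a label. Then $|\ell-1|\le2\gamma$ and $\mathbb E_\nu(\ell-1)^2\le4\gamma^2h$. Lemma A.1 applies, and privacy follows as before.

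For accuracy, repeat the preceding proof with $p=1$ and $L=\log(|C|M)$. Each round's expected score is within $L/\gamma$ of the maximum, and $L/\gamma+\eta n=n\epsilon^2$, so (1) holds. There are at most $|C|^R$ functions $g_{\mathbf c}$. The logarithm in Lemma C.1 is therefore again at most $3RL$, and again $RL\le2\epsilon n$. ∎

## B Analysis of ProjRedact

We may assume $N\ge D$, since Theorem 5.5 is trivial otherwise. Call a nonempty closed convex subset $\mathcal K$ of the nonnegative orthant *down-closed* if $0\le b'\le b\in\mathcal K$ implies $b'\in\mathcal K$. Each $\mathcal K_J$ is down-closed. Define

$$\Psi_{\mathcal K}(w)=\max_{b\in\mathcal K}\Bigl(\langle w,b\rangle-\tfrac12\|b\|^2\Bigr)=\tfrac12\|w\|^2-\tfrac12\operatorname{dist}(w,\mathcal K)^2 .$$

It is standard that $\Psi_{\mathcal K}$ is continuously differentiable and that its gradient is the projection of $w$ onto $\mathcal K$.

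**Lemma B.1.** *Let $w\ge0$, and let $a$ be its projection onto a down-closed set $\mathcal K$.*

1. *$0\le a\le w$.*
2. *$\langle w-a,b\rangle\le\langle w-a,a\rangle\le\|w\|^2/4$ for all $b\in\mathcal K$.*
3. *If $\mathcal K'$ is closed and convex and $\mathcal K\subseteq\mathcal K'\subseteq(1+\delta)\mathcal K$, then the projection $a'$ onto $\mathcal K'$ satisfies $\|a'-a\|^2\le\delta\|w\|^2/4$.*

*Proof.* The coordinatewise minimum of $a$ and $w$ lies in $\mathcal K$ and is no farther from $w$. This proves (1). In (2), the first inequality is the optimality condition for projection, and the second holds coordinatewise.

For (3), apply (2) to $b=a'/(1+\delta)$ to get $\langle w-a,a'-a\rangle\le\delta\|w\|^2/4$. Then add the optimality condition $\langle w-a',a-a'\rangle\le0$. ∎

**Lemma B.2 (Test sensitivity).** *If $r$ and $r'$ come from inputs differing only in test example $i$, then*

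$$\sum_{t\notin\{(i,0),(i,1)\}}(r_t-r'_t)^2\le8p .$$

*Proof.* Write $\Psi=\Psi_{\mathcal K_J}$, and let $\Psi'$ be its counterpart for the other input. Fix $J$ and all weights but $w_t$, and let $\psi(u)$ be the value of $\Psi$ when $w_t=u$. For $G\sim\mathrm{Exp}(1)$,

$$\mathbb E[\psi(G)]-\psi(0)=\int_0^\infty e^{-u}\psi'(u)\,du=\mathbb E[\psi'(G)].$$

The derivative $\psi'(w_t)$ equals $a_t$, and $a_t=0$ when $B_t=0$. Therefore

$$r_t=\mathbb E[a_t\mid B_t=1]=\mathbb E[\Psi\mid B_t=1]-\mathbb E[\Psi\mid B_t=0]=\frac{\mathbb E[\Psi\chi_t]}{\sqrt{p(1-p)}}, \tag{2}$$

where the functions $\chi_t=(B_t-p)/\sqrt{p(1-p)}$ are orthonormal.

Let $w^\circ$ be $w$ with the two coordinates of user $i$ set to zero. The two polytopes agree on the subspace where these coordinates vanish, so $\Psi(w^\circ)=\Psi'(w^\circ)$ by Lemma B.1(1).

Zeroing these coordinates of a feasible vector keeps it feasible and lowers the objective by at most $\frac12(w_{(i,0)}^2+w_{(i,1)}^2)$. Hence both $\Psi(w)$ and $\Psi'(w)$ lie between $\Psi(w^\circ)$ and $\Psi(w^\circ)$ plus this quantity, whose mean is $2p$.

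Let $\Gamma$ be the conditional expectation of $\Psi(w)-\Psi'(w)$ given the bits $B_t$ of all other users. Then $|\Gamma|\le2p$. By (2) and Bessel's inequality, the sum in the lemma is at most

$$\frac{\mathbb E[\Gamma^2]}{p(1-p)}\le\frac{4p}{1-p}\le8p .\qquad∎$$

**Lemma B.3 (Training sensitivity).** *If $r$ and $r'$ come from inputs differing only in training example $j$, then $\|r-r'\|^2\le4q^2m/D$.*

*Proof.* Use the same $J$ and $w$ for both inputs. The projections $a$ and $a'$ agree if $j\notin J$. If $j\in J$, both polytopes lie between $\mathcal K_{J\setminus\{j\}}$ and $(1+1/D)\mathcal K_{J\setminus\{j\}}$. Lemma B.1(3) and the triangle inequality then give $\|a-a'\|^2\le\|w\|^2/D$.

Since $a_t-a_t'$ vanishes unless $B_t=1$, Cauchy–Schwarz gives

$$(r_t-r_t')^2\le\frac{q^2}{p}\,\mathbb E\bigl[(a_t-a_t')^2\mid j\in J\bigr].$$

Sum over $t$ and use $\mathbb E\|w\|^2=4pm$. ∎

**Proof of Theorem 5.5.** *Privacy.* Take two neighboring inputs. If they differ in a test example, discard that user's coordinates. Under the respective conditions on $N$, Lemmas B.2 and B.3 give $\|r-r'\|\le\sqrt{8\rho}$.

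Consider an idealized algorithm that replaces $\hat r$ by $r$ whenever Step 2 fails. Any two of its estimates on the two inputs are within $\sqrt{8\rho}+2\sqrt\rho\le5\sqrt\rho$. By our choice of $\rho$, the Gaussian mechanism makes the noisy scores $(\alpha,\beta/2)$-close for every such pair of estimates. Averaging over the estimates preserves this.

The actual algorithm differs from the idealized one with probability at most $\beta/8$. This adds at most $(1+e^\alpha)\beta/8\le\beta/2$ to the second parameter. Each verdict depends only on its user's noisy scores, so privacy follows.

*Accuracy.* Except with probability $3/M$, every noisy score is within $1/4$ of the corresponding $r_t$. In that case, an error at user $i$ requires her wrong ticket to have $r_t\ge1/4$. A rejection requires her correct ticket to have $r_t\le3/4$. Since $0\le r_t\le1$,

$$\mathbb E[\operatorname{loss}]\le\frac4m\,\mathbb E\sum_{t\in W_f}r_t+\frac4m\,\mathbb E\sum_{i\in H}\bigl(1-r_{(i,f(z_i))}\bigr)+\frac3M. \tag{3}$$

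As $E_J(f)=0$, the constraint for $f$ gives $\sum_{t\in W_f}r_t\le\theta D/p$. So the first term is at most $4\theta D/N$.

For the second term, write $t_i=(i,f(z_i))$ and $A=\{i\in[m]:B_{t_i}=1\}$. The sets $A$ and $J$ are independent of $(\mathbf x,\mathbf z)$, and each has expected size $N$. By Chernoff bounds, $|A|\le2N$ and $|J|\ge N/2$ except with probability $e^{-N/3}+e^{-N/8}\le2/M$.

Condition on such $A$ and $J$, and apply Lemma C.1 with $\delta=1/M$. Except with total probability $3/M$, every $c\in C$ satisfies

$$|\{i\in A:c(z_i)\ne f(z_i)\}|\le8E_J(c)+18\ln(4M^{d+1})\le8\,(E_J(c)+D).$$

On this event, $\mathcal K_J$ contains the vector equal to $\theta/8$ on $\{t_i:i\in A\cap H\}$ and to zero elsewhere. Lemma B.1(2) then shows that

$$Y:=\sum_{i\in H}(w_{t_i}-a_{t_i})\le\frac{2\|w\|^2}\theta .$$

In any case $Y\le\sum_{i\in[m]}w_{t_i}$, whose second moment is at most $N^2+2N\le3N^2$. Using Cauchy–Schwarz on the exceptional event,

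$$\mathbb E[Y]\le\frac{8N}\theta+\frac{3N}{\sqrt M}.$$

The second term of (3) equals $4\,\mathbb E[Y]/N$. With $\theta=\sqrt{N/D}$ and $N\le M$, all terms of (3) are $O(\sqrt{D/N})$. ∎

## C Generalization lemma

Let $\mathcal G$ be a class of binary functions that labels any $2k$ points in at most $\Pi$ ways. We use the following case of Lemma B.3 of GKKM. For iid points $u_1,\dots,u_k,u'_1,\dots,u'_k$ and any $s>0$,

$$\Pr\Bigl[\exists g\in\mathcal G:\ \sum_{i\le k} g(u_i')\ge2\sum_{i\le k}g(u_i)+s\Bigr]\le\Pi\,e^{-2s/9}.$$

**Lemma C.1.** *Let $u_1,\dots,u_k,u'_1,\dots,u'_l$ be iid, and let $B\ge l/k$ be a positive integer. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$\sum_{i\le l}g(u_i')\le B\Bigl(2\sum_{i\le k}g(u_i)+\frac92\ln\frac{B\Pi}\delta\Bigr).$$

*Proof.* Extend the second sample to $Bk$ iid points and split it into $B$ blocks of size $k$. Apply the quoted bound to each block and take a union bound. ∎

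## D Proof of the lower bound

**Proof of Theorem 5.2.** We adapt the sparse-target construction of GKKM. Let $\mu=1/(6\alpha n)$, $k=\lfloor1/\sqrt{d\mu}\rfloor\ge1$ and $\pi=dk\mu$. Then

$$\sqrt{d\mu}/2\le\pi\le1,\qquad 1/k\ge\sqrt{d\mu}.$$

The domain is the grid $[d]\times[k]$ together with one extra point. A concept is zero on the extra point and has at most one 1 in each row. This class has VC dimension $d$ and size $(k+1)^d$.

Let $P$ put mass $\mu$ on each grid point and the rest on the extra point. The adversary replaces each $z_i$, independently with probability $1/2$, by a uniformly random grid point. Choose the rows of $f$ independently. Each row is all zero with probability $1/2$, and otherwise has its 1 in a uniformly random position.

Fix a test user $i$. Her point lies in the grid with probability at least $1/2$. Condition on $\tilde x_i=(a,b)$. Her example was then left unreplaced with probability $\pi/(1+\pi)\ge\pi/2$, independently of $f$ and of her verdict. Let $u$ be the probability that $v_i=0$, given also that row $a$ is all zero.

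Putting a 1 at $(a,b)$ changes $n\mu$ training labels in expectation. By privacy, changing one label changes the probability of any event by at most $e^\alpha-1+\beta\le3\alpha$. Hence, given $f(a,b)=1$, the verdict is 0 with probability at least $u-3\alpha n\mu=u-1/2$.

When row $a$ is all zero, a verdict of 1 is an error, and a verdict of $\bot$ is a false rejection with probability at least $\pi/2$. When $f(a,b)=1$, which has probability $1/(2k)$, a verdict of 0 is an error. So the conditional probability that user $i$ contributes to the loss is at least

$$\frac\pi4(1-u)+\frac1{2k}\max\Bigl\{u-\frac12,0\Bigr\}\ge\frac12\min\Bigl\{\frac\pi4,\frac1{2k}\Bigr\}\ge\frac{\sqrt{d\mu}}{16}.$$

Averaged over $f$, the expected loss is therefore at least $\sqrt{d\mu}/32\ge\frac1{80}\sqrt{d/(\alpha n)}$. Some $f$ attains this bound.

Privacy was used only to bound a change in probability by $3\alpha$. For $\alpha=1$ that bound holds for every learner, which proves the last statement. ∎
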